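# An Analysis of Stability in non-Markov Automata Games: Sharp Conditions for Discounted and Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pendrith and McGarity (1997) showed that the optimal observation-based policies of a non-Markov decision process are learning equilibria under undiscounted Monte Carlo credit assignment. They also showed that this can fail once the discount factor $\gamma$ or the trace parameter $\lambda$ is below 1. We extend their positive result to such parameters by replacing equilibrium points with sets that learning cannot leave, and we find sharp conditions for the extension to hold.

Let $n\ge2$ be the dimension of the policy space, let $\eta=1-\gamma\lambda$, and let total rewards lie in $[0,1]$. If the episode length has a bounded moment of order $n/2$, the optimal policies lie inside such a set whose loss tends to zero with $\eta$, uniformly over domains. With a bounded moment of any lower order, learning can travel from the best policy to nearly the worst, however small $\eta>0$ is. For episodes of at most $H$ steps, the worst-case loss is of order $\min\{1,\eta H^{1+n/2}\}$, up to logarithmic factors.

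## Introduction

A tabular reinforcement learning (RL) system can be viewed as a game with one learning automaton for each state. In a Markov environment the equilibria of this game are the optimal policies (Witten 1977; Wheeler & Narendra 1986). In a non-Markov environment the automata are attached to observations, and their interests need not agree with that of the group.

The main theorem of Pendrith and McGarity (1997) says that optimal observation-based policies remain equilibria when credit is assigned by undiscounted actual returns, that is, when $\gamma=\lambda=1$. Their counter-examples exclude every other choice of the two parameters.

Later exact guarantees use other forms of credit assignment or restrict the domain. Perkins (2002) redefined action values so that discounting does no harm. Weighting visits as in the policy gradient makes equilibria correspond to first-order optimality (Piccione & Rubinstein 1997; Tewolde et al. 2023). Eberhard, Vernade and Muehlebach (2026) prove optimality of a variant of Q-learning in a special class of domains.

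For the standard methods, the expected update is a biased gradient (Baxter & Bartlett 2001; Nota 2022). It need not be the gradient of any function (Nota & Thomas 2020), so small errors may accumulate. Gözel (2026) computes the resulting displacement from the optimum in a linear-quadratic example.

The closest general result is that of Tadić and Doucet (2017). For a fixed ergodic finite model with analytic policies, they bound the limiting oscillation in value of trace-based policy search by a multiple of $1-\lambda$. The multiple depends on the model and on a compact set containing the iterates. We take from their work the idea of controlling a biased learner with Yomdin's (1983) quantitative Sard theorem.

In this paper we ask what can be guaranteed knowing only the size of the policy table and the lengths of the episodes. Our bounds hold at all times, on the whole policy space, for any bounded critic and any number of hidden states. We then show, by examples in which the learner actually falls from the optimum, that our moment condition and our power of the horizon are both best possible.

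## hPOMDPs

We use the history-based partially observable processes (hPOMDPs) of Pendrith and McGarity. There are finitely many observations $s$, each with a finite action set $A_s$. An episode consists of observations $s_t$, actions $a_t$ and rewards $r_t$ for $0\le t<T$. Rewards, transitions and termination may depend on the whole past. We assume that rewards are non-negative and total at most 1 per episode.

A policy $\pi$ gives a distribution $\pi_s=\pi(\cdot|s)$ for each observation. The policy space has dimension $n=\sum_s(|A_s|-1)$. We write

$$J(\pi)=E_\pi\sum_{t<T}\gamma^tr_t,\qquad W(\pi)=E_\pi\sum_{t<T}r_t ,$$

with maxima $J^*$ and $W^*$. A policy is *optimal* if it maximises $J$. The only further assumption on the domain is a moment bound,

$$\sup_\pi E_\pi T^p\le M. \tag{1}$$

Until we come to the counter-examples, $p\ge1$. Then $\bar T=\sup_\pi E_\pi T\le M$, and

$$0\le W-J\le(1-\gamma)\bar T. \tag{2}$$

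## Learning Equilibria and Learning Paths

Put $\kappa=\gamma\lambda$ and $\eta=1-\kappa$. A *critic* is a table $Q(s,a)$. With $q_t=Q(s_t,a_t)$ and $q_T=0$, the credit given to step $t$ is the $\lambda$-return

$$G_t=\sum_{i=t}^{T-1}\kappa^{i-t}\big(r_i+\gamma(1-\lambda)q_{i+1}\big). \tag{3}$$

Tables that do not depend on $a$ cover bootstrapping from observation values or from maximal action values.

Let $\mathcal H_s$ be the set of observation/action histories ending at $s$. The expected number of visits to $s$ is $d(s)=\sum_{h\in\mathcal H_s}P_\pi(h)$. When $d(s)>0$, the mean credit for action $a$ is

$$\bar Q(s,a)=\frac1{d(s)}\sum_{h\in\mathcal H_s}P_\pi(h)\,E_\pi[G_{|h|}\mid h,a].$$

Here $|h|$ is the number of completed steps, and the conditioning means that $a$ is played once and $\pi$ is followed afterwards. A policy is a *learning equilibrium* if, for some critic with $Q=\bar Q$, it plays only maximisers of $Q(s,\cdot)$ wherever $d(s)>0$.

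Pendrith and McGarity average over first visits only. If no observation recurs within an episode, the two conventions agree. Otherwise their values must be understood as in their proof, as values of a lasting change of local strategy. (In the absent-minded driver problem of Piccione and Rubinstein, the optimal policy mixes two actions whose first-visit values differ.) Their Lemma 2 then says that improving these values amounts to climbing $W$, as our learners do when $\eta=0$.

To describe movement between policies, let the automaton at $s$ shift its strategy towards each action it has played, in proportion to the credit received. This is the reward-inaction rule of learning automata, driven by a critic as in Witten (1977). Its expected motion is

$$\dot\pi(a|s)=E_\pi\sum_{t:\,s_t=s}\big(1\{a_t=a\}-\pi(a|s)\big)G_t
=d(s)\,\pi(a|s)\Big(\bar Q(s,a)-\sum_b\pi(b|s)\bar Q(s,b)\Big). \tag{4}$$

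An *automaton path* is an absolutely continuous solution $\pi(\tau)$ of (4). A *greedy path* instead satisfies $\dot\pi_s=\hat\pi_s-\pi_s$, where $\hat\pi_s$ is supported on maximisers of $\bar Q(s,\cdot)$, and is arbitrary if $d(s)=0$.

On either kind of path the critic may vary arbitrarily with $\tau$, provided its entries stay in a fixed interval $[0,K]$ with $K\ge1$. Clipping the critic achieves this with $K=1$. A self-consistent critic is bounded without clipping.

**Lemma 1** *If $Q=\bar Q$ on the pairs $(s,a)$ that occur with positive probability under $\pi$, then $0\le Q\le\sum_s|A_s|$ on those pairs.*

**Proof** Let $y=Q$ or $y=-Q$ on these pairs. Let $y_1>y_0\ge0$ be consecutive members of the set consisting of 0 and the positive values of $y$. Put $U=\{y\ge y_1\}$, and define

$$e_i=\sum_{t\le i}\kappa^{i-t}1_U(s_t,a_t),\qquad c_i=1_U(s_i,a_i)-\gamma(1-\lambda)e_{i-1}=e_i-\gamma e_{i-1}.$$

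Summing the equations $Q=\bar Q$ over visits to $U$ gives $E\sum_ic_iq_i=E\sum_ie_ir_i$.

Since $\gamma(1-\lambda)e_{i-1}\le\eta e_{i-1}\le1$, we have $c_i\ge0$ at visits to $U$, and $c_i\le0$ at other steps. Also $\sum_{i\le t}c_i\ge e_t\ge0$. Hence

$$\sum_ic_i\,y(s_i,a_i)\ge(y_1-y_0)\sum_{i:(s_i,a_i)\in U}c_i+y_0\sum_ic_i\ge(y_1-y_0)\max_te_t .$$

But $0\le\sum_ie_ir_i\le\max_te_t$. For $y=-Q$ this is a contradiction, so $Q\ge0$. For $y=Q$ it gives $y_1-y_0\le1$, and the bound follows. □

From now on, $C$ and $c$ are positive constants depending only on $n,p,M,K$. In statements about a horizon bound $T\le H$, they depend only on $n$ and $K$.

## A Square-Root Framework for hPOMDPs

We use the classical coordinates $u(s,a)=\sqrt{\pi(a|s)}$ (Akin 1979). These make $W$ a function on a product $\mathbb S$ of unit spheres, and $\nabla W$ will denote its gradient on $\mathbb S$. Spherical angles give a trigonometric polynomial map $\theta\mapsto u(\theta)$ on $\mathbb R^n$, and every policy arises from some $\theta\in[0,2\pi]^n$. Put $w(\theta)=W(u(\theta))$, so that $|\nabla w|\le C|\nabla W|$.

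For a unit tangent vector $v$ at $u$, let $\xi_t=v(s_t,a_t)/u(s_t,a_t)$ for $t<T$, and $\xi_t=0$ afterwards. Since $v_s\perp u_s$, the $\xi_t$ are martingale differences with $E\xi_t^2\le P(T>t)$. Let $\Xi_i=\sum_{t\le i}\xi_t$.

### Summing Over Histories

The first step converts $p$ moments into smoothness of order $2p$, uniformly up to the boundary of the policy space. A similar exchange is known for the simulation of one coin by another (Holtz, Nazarov, & Peres 2011).

**Lemma 2** *Assume (1) and put $k=2p$. Then $W$ is $C^1$ on $\mathbb S$, and*

$$\langle\nabla W,v\rangle=2E\sum_{i<T}r_i\Xi_i. \tag{5}$$

*On every cube of side $r\le2\pi$ there is a polynomial $P$ of degree at most $\lceil k\rceil$ with*

$$|w-P|\le Cr^k,\qquad|\nabla w-\nabla P|\le Cr^{k-1}. \tag{6}$$

*If $T\le H$, then on every cube of side $c/\sqrt H$, and for every $D\ge1$, there is a polynomial $P$ of degree at most $D$ with $|w-P|\le C2^{-D}$ and $|\nabla w-\nabla P|\le C2^{-D}\sqrt H$.*

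**Proof** For $j\ge0$ let $W_j$ be the contribution to $W$ of episodes with $2^{j-1}<T\le2^j$. By (1), $0\le W_j\le C2^{-jp}$ at every policy. Moreover, $W_j$ is a finite sum of monomials $\prod_tu(s_t,a_t)^2$ with non-negative coefficients.

Let $z$ be complex, with $\sum_az(s,a)^2=1$ for each $s$. Then $\sum_a|z(s,a)|^2=1+2|\mathrm{Im}\,z_s|^2$. Normalising the numbers $|z(s,a)|^2$ gives a real policy, and comparison with that policy yields

$$|W_j(z)|\le C2^{-jp}\big(1+2|\mathrm{Im}\,z|^2\big)^{2^j}.$$

In complex spherical angles, or along a complexified unit-speed geodesic, $W_j$ is therefore at most $C2^{-jp}$ in modulus within distance $2^{-j/2}$ of the real points. Writing $w_j=W_j\circ u$, Cauchy's estimates give

$$|\nabla W_j|\le C2^{j(1-k)/2},\qquad|\partial^\alpha w_j|\le C_\alpha2^{j(|\alpha|-k)/2}.$$

Thus $\sum_jW_j$ converges in $C^1$. Differentiating the monomials gives $\langle\nabla W,v\rangle=2E[\Xi_\infty\sum_ir_i]$, and the martingale property gives (5).

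For (6), let $P$ be the Taylor polynomial of degree $\lceil k\rceil$ of $\sum_{2^j\le r^{-2}}w_j$. The Taylor remainders and the omitted terms form geometric series with the stated bounds.

If $T\le H$, the same comparison bounds $w$ by $C$ on the strip $|\mathrm{Im}\,\theta_i|\le H^{-1/2}$. Its Taylor polynomials then give the last assertion. □

### The Error in the Assigned Credit

**Lemma 3** *Along an automaton path, $4\dot u=\nabla W+\beta$, where*

$$|\beta|\le4\min\Big\{\bar T\sqrt\eta,\ \ \eta\sqrt{\bar T}\sum_{i\ge0}P_\pi(T>i)^{1/2}\Big\}.$$

**Proof** Since $0\le G_t\le1+K$, equation (4) gives $|\dot\pi(a|s)|\le(1+K)\bar T\pi(a|s)$. The support of $\pi$ is therefore constant, and $u$ is absolutely continuous.

Let $Z_i=\sum_{t\le i}\kappa^{i-t}\xi_t$. By (3) and (4),

$$\langle4\dot u,v\rangle=2E\sum_{t<T}G_t\xi_t=2E\sum_{i<T}\big(r_i+\gamma(1-\lambda)q_{i+1}\big)Z_i .$$

Now $\Xi_i-Z_i=\eta\sum_{t<i}Z_t$, while $\sum_ir_i\le1$ and $\gamma(1-\lambda)\le\eta$. Subtracting (5) gives

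$$|\langle\beta,v\rangle|\le2(1+K)\,\eta\,E\sum_{i<T}|Z_i| .$$

This vanishes if $\eta=0$. Otherwise, orthogonality gives $EZ_i^2\le\sum_{t\le i}\kappa^{2(i-t)}P(T>t)$. Hence $EZ_i^2\le\bar T$ and $\sum_iEZ_i^2\le\bar T/\eta$. Applying Cauchy–Schwarz to the whole sum, or to each term, shows that

$$|\beta|\le2(1+K)\min\Big\{\bar T\sqrt\eta,\ \ \eta\sqrt{\bar T}\sum_{i\ge0}P_\pi(T>i)^{1/2}\Big\}. \tag{7}$$

The constant 4 in the statement is for the clipped case $K=1$. For general $K$ it is replaced by $2(1+K)$, and (7) is the form we use. □

### Policy Values at Which Learning Can Go Wrong

By Lemma 3, $W$ can fall only where its gradient is small. We therefore estimate the Lebesgue measure $|V_\varepsilon|$ of the compact set

$$V_\varepsilon=\{W(u):|\nabla W(u)|\le\varepsilon\}.$$

The next lemma is a form of Yomdin's (1983) theorem. We include a proof, in the spirit of D'Acunto and Kurdyka (2006), to make the dependence on the degree explicit.

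**Lemma 4** *Suppose that on a cube of side $r$ a polynomial $P$ of degree at most $D$, where $D\ge1$, satisfies $|w-P|\le\delta$ and $|\nabla w-\nabla P|\le\delta/r$. Then the values of $w$ at points of the cube with $|\nabla w|\le\varepsilon$ have measure at most $C_nD^n(\varepsilon r+\delta)$.*

**Proof** Translate and rescale so that $r=1/\sqrt n$ and the cube lies in the open unit ball. For $\varepsilon'>\varepsilon+\delta/r$, put

$$\Omega=\{|x|<1,\ |\nabla P|<\varepsilon'\},\qquad g=(1-|x|^2)(\varepsilon'^2-|\nabla P|^2).$$

The values in question lie within $\delta$ of $P(\Omega)$. It suffices to show that $P(\Omega)$ consists of at most $(2D)^n$ intervals, of total length at most $2n(3D)^n\varepsilon'$. Note that $g$ is positive on $\Omega$ and zero on its boundary.

Choose a regular value $v$ of $-\nabla g/g$ on $\Omega$. Each component of $\Omega$ contains a maximum of $\log g+v\cdot x$, which is a non-degenerate solution of $\nabla g+gv=0$. By Bézout's theorem there are at most $(2D)^n$ components.

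Next choose a regular value $v$ of the map $(x,\mu)\mapsto\mu\nabla P-\nabla g/g$ on $\Omega\times\mathbb R$. Its preimage $\Gamma$ is a smooth curve. Maximising $\log g+v\cdot x$ on a level set of $P$ shows that $P$ takes on $\Gamma$ every regular value in $P(\Omega)$, hence almost every value in $P(\Omega)$.

The curve is cut out by the $n$ equations $\nabla g+gv-\mu g\nabla P=0$, which have degree at most $3D$. Almost every hyperplane $x_i=\text{const}$ meets it transversally, and so in at most $(3D)^n$ points. Therefore $\int_\Gamma|dx_i|\le2(3D)^n$, and

$$|P(\Omega)|\le\int_\Gamma|\nabla P\cdot dx|\le2n(3D)^n\varepsilon' .\qquad□$$

**Lemma 5** *Assume (1). For $0<\varepsilon\le1/2$,*

$$|V_\varepsilon|\le C\big(\log\tfrac1\varepsilon\big)^{-1/(n+2)}\ \text{ if }p=n/2,\qquad|V_\varepsilon|\le C\varepsilon^{(2p-n)/(2p-1)}\ \text{ if }p>n/2.$$

*If $T\le H$, then $|V_\varepsilon|\le CH^{n/2}D^n(\varepsilon H^{-1/2}+2^{-D})$ for all $\varepsilon\ge0$ and $D\ge1$.*

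**Proof** We have $V_\varepsilon\subseteq w(Y)$, where $Y=\{\theta\in[0,2\pi]^n:|\nabla w|\le C\varepsilon\}$. Cover $Y$ by $Cr^{-n}$ cubes of side $r$, and apply Lemmas 2 and 4. Taking $r=c/\sqrt H$ gives the last bound. Taking $r=\varepsilon^{1/(2p-1)}$ gives the second.

For the first, we make quantitative the density argument used for Sard's theorem at critical smoothness (Bates 1993; Norton 1994). Here $2p=n\ge2$, and we may assume $\varepsilon$ is small.

Fix a large integer $b$ and put $I=b^{n+1}$. Call a closed grid cube of side $r_i=2\pi b^{-i}$ *marked* if it meets $Y$, and *full* if all its $b^n$ children are marked. The marked volume is non-increasing in $i$, so for some $i<I$ it falls by at most $C/I$ between levels $i$ and $i+1$. At this level, the marked cubes that are not full have total volume at most $Cb^n/I=C/b$. By (6) and Lemma 4, each contributes at most $C(\varepsilon r_i+r_i^n)$ to $|w(Y)|$.

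Now take a full cube, and a cubical block of $m^n$ of its children. Let $P$ be the polynomial from (6) for the block. Every child contains a point of $Y$. If $m$ is a sufficiently large constant, Markov's inequality for derivatives of polynomials shows that the maximum of $|\nabla P|$ on the block is at most twice its maximum at these points.

For $b\ge m$ such blocks cover the full cube, so $|\nabla w|\le C(\varepsilon+(r_i/b)^{n-1})$ throughout it. The cube therefore contributes at most $C(\varepsilon r_i+r_i^n/b)$. Summing over both kinds of cube gives

$$|V_\varepsilon|\le C\big(\varepsilon b^{(n-1)I}+1/b\big).$$

Take $b=\lfloor(\log\frac1\varepsilon)^{1/(n+2)}\rfloor$. Then $b^{(n-1)I}\le\varepsilon^{-1/2}$ for small $\varepsilon$, which completes the proof. □

## Analysis of Discounted and TD Learning for hPOMDPs

Call a closed set of policies a *$\Delta$-trap* if it contains a neighbourhood of every optimal policy, no path starting in it ever leaves it, and $J\ge J^*-\Delta$ throughout it. We can now state the main result.

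**Theorem 1** *Suppose an hPOMDP satisfies (1) with $p\ge\max\{1,n/2\}$, and let $0<\eta\le1/2$. Put $\nu=1$ if $p>2$ and $\nu=1/2$ otherwise, and let*

$$\Delta=\begin{cases}C\,(\log\frac1\eta)^{-1/(n+2)}&\text{if }p=n/2,\\[2pt] C\,\eta^{\nu(2p-n)/(2p-1)}&\text{if }p>n/2,\\[2pt] C\,\eta H^{1+n/2}\log^n\frac1\eta&\text{if }T\le H.\end{cases}$$

*Then:*

1. *every automaton path satisfies $J(\pi(\tau'))\ge J(\pi(\tau))-\Delta$ whenever $\tau'\ge\tau$;*
2. *there is a $\Delta$-trap for automaton paths.*

*When $\eta=0$, the first assertion holds with $\Delta=0$ and the second with every $\Delta>0$.*

**Proof** By (7) we have $|\beta|\le\varepsilon$, where we may take $\varepsilon=C\eta^\nu$ under (1), and $\varepsilon=C\eta H^{3/2}$ if $T\le H$. Hence

$$4\dot W=|\nabla W|^2+\langle\nabla W,\beta\rangle>0\qquad\text{whenever }W\notin V_\varepsilon. \tag{8}$$

As $V_\varepsilon$ is closed, a path cannot cross downwards through a level outside $V_\varepsilon$. So $W$ never falls by more than $|V_\varepsilon|$. By (2), $J$ never falls by more than $|V_\varepsilon|+\eta\bar T$.

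Choose a level $\ell\notin V_\varepsilon$ in the interval $[W^*-|V_\varepsilon|-3\eta\bar T,\ W^*-2\eta\bar T]$. No path leaves $\{W\ge\ell\}$. By (2), every optimal policy has $W\ge W^*-\eta\bar T>\ell$, and every policy in this set has $J\ge J^*-|V_\varepsilon|-4\eta\bar T$.

Lemma 5 now gives the three values of $\Delta$, with $D=\lceil\log_2(1/\eta)\rceil$ in the last case. (In the first two cases, if $\varepsilon>1/2$ we simply enlarge $C$.) When $\eta=0$ we have $\varepsilon=0$ and $|V_0|=0$, so $\ell<W^*$ can be chosen arbitrarily close to $W^*$. □

The trap also holds a learner that uses sampled episodes.

**Corollary 1** *Let $T\le H$. Start at an optimal policy, and after episode $j$ add $\alpha_j$ times the sum inside the expectation in (4), where $0\le\alpha_j\le1/((1+K)H)$. The critic may change arbitrarily within $[0,K]$ between episodes. The probability of ever leaving the trap of Theorem 1 is at most $C'\sum_j\alpha_j^2$, where $C'$ may depend on the domain and the trap.*

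**Proof** The bound on $\alpha_j$ keeps the iterates in the policy space. Take $\ell'>\ell$ so that $[\ell,\ell']$ misses $V_\varepsilon$ and lies below the initial value of $W$. Let $\Psi$ be smooth and non-increasing, equal to 1 below $\ell$ and to 0 above $\ell'$. Since $W$ is a polynomial, Taylor's formula and (8) show that $\Psi(W(\pi_j))+C'\sum_{i\ge j}\alpha_i^2$ is a non-negative supermartingale for a suitable $C'$. Apply the maximal inequality. □

We turn to learners that act greedily on their action values. The last assertion below is the known equilibrium property, which now appears as the case $\eta=0$.

**Theorem 2** *Assume (1) with $p\ge n/2$ and $p>1$. Then Theorem 1 holds for greedy paths with the first two values of $\Delta$, taking $\nu=\min\{1/2,(p-1)/4\}$. If $\eta=0$, every optimal policy is also a learning equilibrium.*

**Proof** Fix $(s,a)$ and an integer $L\ge1$. Consider the policy that overrides $\pi$ with action $a$, with probability $1/(2L)$ at each visit to $s$. Look at episodes with $T>L/2$ that have exactly one override in the first $L$ steps. Since $(1-\frac1{2L})^L\ge\frac12$, applying (1) to this policy gives

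$$\sum_{h\in\mathcal H_s,\ |h|<L}P_\pi(h)\,P_\pi(T>L/2\mid h,a)\le4L\cdot M(2/L)^p=CL^{1-p}. \tag{9}$$

In particular, episodes still terminate after a single deviation. With $L=2^j$, (9) also bounds $\partial W_j/\partial\pi(a|s)$, and these bounds are summable. So $W$ is $C^1$ in $\pi$.

Let $Q^\pi$ be the mean credit for $\gamma=\lambda=1$, and let $A(s,a)=Q^\pi(s,a)-\sum_b\pi(b|s)Q^\pi(s,b)$. The product rule gives

$$\dot W=\sum_{s,a}d(s)A(s,a)\dot\pi(a|s),\qquad\nabla W(s,a)=2u(s,a)d(s)A(s,a).$$

Put $\mathcal G=\sum_sd(s)\max_aA(s,a)$. Since $|A|\le1$ and $A(s,\cdot)$ has mean zero under $\pi_s$, we have $|\nabla W|^2\le8\bar T\mathcal G$.

By (3), $G_t$ differs from $\sum_{i\ge t}r_i$ by at most $K\min\{1,\eta T\}$. Using (9),

$$d(s)|\bar Q(s,a)-Q^\pi(s,a)|\le C\sum_j2^{j(1-p)}\min\{1,\eta2^j\}\le C\eta^{2\nu}.$$

At most $n$ observations offer a choice, so on a greedy path

$$\dot W\ge\mathcal G-C\eta^{2\nu}\ge|\nabla W|^2/(8\bar T)-C\eta^{2\nu}.$$

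Thus $\dot W>0$ outside $V_\varepsilon$ with $\varepsilon=C\eta^\nu$, and the proof of Theorem 1 applies.

Finally, at a maximiser of $W$ we have $A(s,a)\le0$ whenever $d(s)>0$. As $A(s,\cdot)$ has mean zero, every action played maximises $Q^\pi(s,\cdot)$. □

## Limits on Stability

Three questions remain. Can the traps be replaced by equilibrium points? Can the order $n/2$ be lowered? Can the power of $H$ be reduced? We answer all three in the negative.

### Scripted Domains

Let $n\ge2$. Observations $1,\dots,n$ have actions 0 and 1, and we write $x_i=\pi(1|i)$. An *idle* observation 0 has a single action.

A *script* is a fixed sequence of $T$ observations, together with a reward $R$ that depends on the actions and is paid at the last step. We allow $R$ to have either sign for now. The *value* of the script is $\gamma^{T-1}ER$, and its *force* is the vector

$$F_i(x)=\sum_{t:\,s_t=i}\kappa^{T-1-t}\big(E[R\mid a_t=1]-E[R\mid a_t=0]\big).$$

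For a finite collection of scripts we add the values and forces. Its *$p$-cost* is $\sum\|R\|_\infty T^p$.

A collection of $p$-cost at most $\Theta$, where $p\ge0$, yields an hPOMDP as follows. Fix $0<\delta_0\le1$. Secretly select each script with probability $\delta_0\|R\|_\infty/\Theta$, and pay $(1+R/\|R\|_\infty)/2$ at its end. With the remaining probability, run one idle step without reward.

Within a script, later observations and actions are independent of $a_t$. The critic therefore cancels from $\bar Q(i,1)-\bar Q(i,0)$. *For every critic* we obtain

$$ET^p\le1+\delta_0,\qquad J=\text{const}+\frac{\delta_0}{2\Theta}\,(\text{value}),\qquad\dot x_i=\frac{\delta_0}{2\Theta}\,x_i(1-x_i)F_i(x). \tag{10}$$

A *body* consists of $n$ blocks, the $i$th being $L$ visits to observation $i$. Let $\hat x$ record the frequency of action 1 in each block. Then $Eg(\hat x)=B_Lg(x)$ is the Bernstein polynomial of $g$.

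Take the $n$ cyclic orderings of the blocks, each with reward $g(\hat x)/n$. By exchangeability, each visit to $i$ has $E[g\mid a_t=1]-E[g\mid a_t=0]=\partial_iB_Lg/L$. This collection therefore has

$$\text{value }\gamma^{nL-1}B_Lg,\qquad\text{force }\mu\nabla B_Lg,\qquad\text{where }\mu=\frac1{nL}\sum_{t<nL}\kappa^t. \tag{11}$$

**Theorem 3** *There is a single hPOMDP with $n=2$ and $T\le8$ in which, for all $\gamma>0$ and $\lambda$ with $\gamma\lambda<1$, every learning equilibrium has $J\le J^*-c\gamma^7$.*

**Proof** Let $o=(\frac12,\frac12)$ and $f(x)=-(|x-o|^2-\frac1{16})^2$. Then $f=B_4g$ for some $g$, and (11) provides value $\gamma^7f$ and force $\mu\nabla f$.

Write $a^{(i)}$ for the action at observation $i$. Add the script $(2,0,1)$ with reward $(\frac12-a^{(2)})a^{(1)}$, and the script $(2,1,0)$ with the opposite reward. Together they have value 0 and force $(\eta(\frac12-x_2),0)$. A second pair, with the roles exchanged and the signs reversed, adds force $(0,\eta(x_1-\frac12))$.

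The added force is perpendicular to $\nabla f$ and vanishes only at $o$. An interior equilibrium needs zero total force, so every equilibrium is either $o$ or a boundary point. At these points $f\le-1/256$, whereas $\max f=0$. □

So even in a fixed domain, no equilibrium point need approach optimality as $\eta\to0$. The passage to sets in Theorem 1 is necessary.

### Steering the Automata

The remaining examples lead the learner down a long path of gentle slope. We need two ways of combining scripts, and a suitable path.

**Lemma 6** *Let $0<\eta\le1/2$ and $\eta L\le1$. There are collections of scripts of length at most $2nL$ with the following properties.*

1. *For bounded $g$: value $B_Lg$, force $\nabla B_Lg$, and $p$-cost at most $C\|g\|_\infty L^p$.*
2. *For $\Lambda\ge2$ and a field $X$ on $[0,1]^n$ with $|X|\le1$ and Lipschitz constant $1/r$: value 0, force within $C(\Lambda^{-2}+(r\sqrt L)^{-1})$ of $X$, and $p$-cost at most $C\Lambda L^{p-3/2}/\eta$.*

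**Proof** (1) Put $\ell=nL$. Take two copies of the collection in (11), with $\ell$ idle steps before the body in the first and after it in the second. Multiply their rewards by $c_1$ and $c_2$. We require

$$c_1+c_2=\gamma^{1-2\ell},\qquad c_1+\kappa^\ell c_2=1/\mu .$$

Both right-hand sides lie in $[1,\kappa^{-2\ell}]$. Hence $|c_2|\le(\kappa^{-2\ell}-1)/(1-\kappa^\ell)\le2\kappa^{-2\ell}\le2e^{4n}$, and $c_1$ is bounded too.

(2) For each $i$, take a body, then $L$ idle steps, then a *probe* of $L$ further visits to $i$. If action 1 is played $S$ times in the probe, pay $X_i(\hat x)\,\mathrm{clip}(S-L\hat x_i)$, where clipping is to $[-\Lambda\sqrt L,\Lambda\sqrt L]$. Add a second script with the probe and the idle block exchanged, and with the opposite reward.

The values cancel, and so do the forces from the body. What remains is a force in coordinate $i$ equal to

$$\frac{(1-\kappa^L)^2}{\eta}\,E\big[X_i(\hat x)\big(\mathrm{clip}(U+1)-\mathrm{clip}(U)\big)\big],\qquad U=\mathrm{Bin}(L-1,x_i)-L\hat x_i .$$

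The clipped increment lies in $[0,1]$. As $EU^2\le2L$, it equals 1 except with probability at most $8/\Lambda^2$. Also $E|X_i(\hat x)-X_i(x)|\le C/(r\sqrt L)$. Finally, divide the rewards by $(1-\kappa^L)^2/\eta$, which is at least $\eta L^2/4$. □

The path is a finite version of Whitney's (1935) arc of critical points. A *chain* is a sequence of distinct points $y_0,y_1,\dots,y_*$ of a cubic lattice of spacing $r$, each adjacent to the next. Constants may now depend also on $k$.

**Lemma 7** *Let $k>1$ be a non-integer, let $r$ be small, and put $\omega=r^{\min\{n,k\}}$. There are a chain in $[\frac14,\frac34]^n$ and a function $f:\mathbb R^n\to[0,1]$ with $f(y_0)=1$, $f(y_*)=0$ and Hölder norm $\|f\|_{C^k}\le C\omega r^{-k}$, such that $|\nabla f|\le C\omega/r$ within distance $\sqrt n\,r$ of the chain.*

**Proof** The Hilbert ordering of $\{0,\dots,2^m-1\}^n$ makes consecutive points adjacent, and gives each dyadic subcube consecutive indices (Butz 1971). Stretch each coordinate so that the gap between $j-1$ and $j$ becomes $rg_\ell$, where $2^\ell$ is the largest power of 2 dividing $j$ and $g_\ell=\lceil2^{\ell n/k}\rceil$. The total width is

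$$r\sum_{\ell<m}2^{m-\ell-1}g_\ell\le Cr\,2^{mn/\min\{n,k\}}.$$

Take the largest $m$ for which the width is at most $1/2$. Then $2^{-nm}\le C\omega$. Translate into $[\frac14,\frac34]^n$, and fill in the lattice points on the stretched edges to obtain the chain. Set $f=1-i/(2^{nm}-1)$ at the vertex of index $i$ and inside the edge leaving it.

Let distinct chain points $y,y'$ be at distance $\rho r$, and let $\ell$ be least with $g_\ell>\rho$. Then $\ell\ge1$ and $2^{n\ell}\le2^n\rho^k$. We claim that

$$|f(y)-f(y')|\le C2^{n(\ell-m)}\le C\omega r^{-k}|y-y'|^k.$$

This is clear if $\ell\ge m$. Otherwise, the dyadic blocks of length $2^\ell$ in each coordinate are separated by gaps of at least $rg_\ell$. So in each coordinate, some block contains an endpoint of each of the two edges carrying $y$ and $y'$. An edge varies in only one coordinate, so the two edges have endpoints in a common dyadic subcube of side $2^\ell$. Their indices differ by at most $2^{n\ell}+1$, which proves the claim.

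Whitney's extension theorem (Stein 1970, Chapter VI, Theorem 4) has the following special case. If $f$ maps a closed set to $[0,1]$ and $|f(y)-f(y')|\le A|y-y'|^k$ with $A\ge1$, then $f$ has an extension of $C^k$ norm at most $CA$ whose derivatives of orders $1,\dots,\lfloor k\rfloor$ vanish on the set. The extension combines the given values with non-negative weights of sum at most 1, so it maps to $[0,1]$. Taylor's formula gives the gradient bound. □

**Lemma 8** *For any chain there are a tube inside the lattice cells centred on its points, and a field $Y$ on the tube with $|Y|\le2$ and Lipschitz constant $C/r$, having the following property. Every solution of $\dot x=Y(x)+e(\tau)$ with $|e|\le1/16$ that starts within $r/8$ of $y_0$ stays in the tube, and eventually stays within $r$ of $y_*$.*

**Proof** Rescale to $r=1$. In each intermediate cell, join the centres of the entry and exit faces by a segment or by a quarter circle of radius $1/2$. In the two end cells, continue straight to a point $1/4$ beyond the centre. This gives a $C^1$ curve $z(\sigma)$, parametrised by arc length and of curvature at most 2, with $z(0)=y_0$ and $z(\sigma_*)=y_*$.

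The normal discs of radius $1/4$ are disjoint and form the tube. They give coordinates $x=z(\sigma)+y$ with $y\perp z'(\sigma)$. Put

$$Y=h(\sigma)z'(\sigma)-y,\qquad h(\sigma)=\min\{1,\sigma_*-\sigma\}.$$

The field is continuous and piecewise smooth. Two consecutive pieces of the tube have one of finitely many shapes, and other pairs of pieces are at least $1/4$ apart. So $Y$ has Lipschitz constant at most $C$.

Along a solution, almost everywhere,

$$\tfrac12\tfrac d{d\tau}|y|^2=-|y|^2+y\cdot e,\qquad(1-y\cdot z'')\dot\sigma=h+z'\cdot e .$$

The first equation preserves $|y|\le1/8$. By the second, $\dot\sigma\ge1/20$ while $\sigma\le\sigma_*-1/8$, and $\dot\sigma<0$ when $\sigma\ge\sigma_*+1/8$. □

### The Thresholds

**Theorem 4** *Let $n\ge2$.*

1. *Let $0<p<n/2$ and $M>1$. There is $c>0$ with the following property. For every $\delta>0$, and all $\gamma,\lambda$ with $\eta>0$ sufficiently small, some hPOMDP satisfying (1) has $J^*-\min J\ge c$, and every automaton path from an optimal policy eventually stays in $\{J\le\min J+\delta\}$.*
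2. *There are $c,\eta_0,H_0>0$, depending only on $n$, with the following property. Whenever $0<\eta\le\eta_0$ and $H\ge H_0$, some hPOMDP has $T\le H$, and every automaton path from an optimal policy eventually stays in*
$$\big\{J\le J^*-c\min\{1,\eta H^{1+n/2}\}\big\}.$$

*Both assertions hold for every critic.*

**Proof** We give a common construction and then choose its parameters.

*The value.* Take $f$ from Lemma 7. Let $\chi$ be a smooth function with values in $[0,1]$, supported in the ball of radius $1/8$, with $\chi(0)=1$. Put $\varphi_0=f+\omega\chi((x-y_0)/r)$, so that $\|\varphi_0\|_{C^k}\le C\omega r^{-k}$.

We approximate $\varphi_0$ by iterated Bernstein corrections, as in Micchelli (1973). Let $\|\cdot\|_l$ be the largest supremum on $[0,1]^n$ of a partial derivative of order at most $l$. We have

$$\partial^\alpha B_L\psi(x)=\prod_i\frac{L(L-1)\cdots(L-\alpha_i+1)}{L^{\alpha_i}}\;E\,\partial^\alpha\psi(\tilde x),$$

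where $L\tilde x_i$ is a $\mathrm{Bin}(L-\alpha_i,x_i)$ variable plus $\alpha_i$ uniform variables on $[0,1]$, all independent. Both $|E\tilde x-x|$ and $E|\tilde x-x|^2$ are $O(1/L)$. Hence

$$\|B_L\psi\|_l\le\|\psi\|_l,\qquad\|(I-B_L)\psi\|_l\le C_lL^{-1}\|\psi\|_{l+2}. \tag{12}$$

Fix an integer $N>k/2$. Given integers $2N<L_0<\dots<L_m=L\le1/\eta$, define

$$\varphi_{j+1}=(I-B_{L_j})^N\varphi_j,\qquad g_j=\sum_{i<N}(I-B_{L_j})^i\varphi_j,\qquad P=\sum_{j\le m}B_{L_j}g_j=\varphi_0-\varphi_{m+1}.$$

For $l=0,1$ we claim that

$$\|\varphi_{j+1}\|_l\le C\,2^{Nj}\,\omega r^{-k}L_j^{-(k-l)/2}. \tag{13}$$

Smooth $\varphi_0$ at scale $\rho=L_j^{-1/2}$, using a kernel whose moments of orders $1,\dots,\lfloor k\rfloor$ vanish. This gives $\psi$ with

$$\|\varphi_0-\psi\|_l\le C\omega r^{-k}\rho^{k-l},\qquad\|\psi\|_{l+2N}\le C\omega r^{-k}\rho^{k-l-2N}.$$

By (12), each factor $I-B$ at most doubles either norm. For $\psi$, use instead the second inequality of (12) on the last $N$ factors. This proves (13).

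We shall choose the parameters so that $r$ is small, $r\sqrt L$ exceeds a large constant, and

$$\|\varphi_0-P\|_0\le\omega/3,\qquad\|\varphi_0-P\|_1\le\omega/r. \tag{14}$$

Then $P(y_0)\ge1+2\omega/3$, while $P\le1+\omega/3$ outside the ball of radius $r/8$ about $y_0$. So every maximiser of $P$ lies in that ball. Also $P\ge-\omega/3$ everywhere, $P\le C\omega$ within $r$ of $y_*$, and $|\nabla P|\le C\omega/r$ in the tube of Lemma 8. By Lemma 6(1), some collection has value $P$ and force $\nabla P$.

*The motion.* On the tube put $X_i=Y_i/(x_i(1-x_i))$. Extend $X$ to the cube with bound $C$ and Lipschitz constant $C/r$. Apply Lemma 6(2), rescaled by a constant, with a large constant $\Lambda$. Multiply its rewards by $\vartheta=C_1\omega/r$, with $C_1$ large, and add it to the collection.

The value is still $P$. In the tube, the total force now satisfies

$$x_i(1-x_i)F_i=\vartheta\,(Y_i+e_i),\qquad|e|\le1/16 .$$

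By (10) and Lemma 8, after rescaling time, every automaton path from an optimal policy eventually stays where $P\le C\omega$. Since $\|g_j\|_0\le2^N\|\varphi_j\|_0$, we may take

$$\Theta=C\sum_{j\le m}\|\varphi_j\|_0L_j^p+C\,\frac\omega r\,\frac{L^{p-3/2}}\eta. \tag{15}$$

*Part 1.* Choose a non-integer $k$ with $\max\{1,2p\}<k<n$, so that $\omega=r^k$. Choose $\zeta>0$ with $4\zeta<\min\{k-1,k-2p\}$, and an integer $b>2N$ with $b^\zeta\ge2^N$. Let $L_j=b^{j+1}$, let $L$ be the largest of these not exceeding $1/\eta$, and put

$$r=L^{-1/2+2\zeta/(k-1)}.$$

As $\eta\to0$, we have $r\to0$ and $r\sqrt L\to\infty$.

By (13), $\|\varphi_{j+1}\|_l\le CL_j^{\zeta-(k-l)/2}$. Since $r^{k-l}\ge L^{2\zeta-(k-l)/2}$, condition (14) holds for small $\eta$. The sum in (15) is bounded by a convergent geometric series. As $\eta L>1/b$, the last term is at most $CL^{2\zeta+p-k/2}\le C$.

Thus $\Theta$ can be taken independent of $\eta$. Use (10) with $\delta_0=\min\{1,M-1\}$. The range of $J$ is bounded below, and the path eventually stays within $C\omega$ of $\min J$. Since $\omega\to0$, part 1 follows.

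*Part 2.* Take $p=0$, $k=n+\frac12$ and a single level

$$L=\min\{\lfloor H/(2n)\rfloor,\lfloor1/\eta\rfloor\}.$$

Put $r=C_2/\sqrt L$, so that $\omega=r^n$. By (13), $\|\varphi_1\|_l\le CC_2^{\,l-k}\omega r^{-l}$, which gives (14) for a large constant $C_2$. Choose $H_0$ and $\eta_0$ to make $r$ small enough. All scripts have length at most $H$, and (15) gives

$$\Theta\le C\Big(1+\frac1{\eta L^{1+n/2}}\Big).$$

Along the path, $P$ falls by at least $1/2$. By (10) with $\delta_0=1$, $J$ falls by at least $c\min\{1,\eta L^{1+n/2}\}$. For either value of $L$, this is at least a constant multiple of $\min\{1,\eta H^{1+n/2}\}$. □

## From Equilibria to Tolerances

For $n\ge2$, Theorems 1 and 4 show that a bound on the $p$th moment of the episode length makes optimal policies uniformly stable as $\gamma\lambda\to1$ **if and only if $p\ge n/2$**.

They also say how close to 1 the parameters must be. Fix $n\ge2$ and a sufficiently small acceptable loss. For large $H$, the threshold on $1-\gamma\lambda$ below which this loss is guaranteed in all domains of horizon $H$ lies between

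$$c\,H^{-1-n/2}(\log H)^{-n}\qquad\text{and}\qquad C\,H^{-1-n/2}.$$

The much weaker condition $1-\gamma\lambda\ll1/H$ already makes every individual return accurate. It does not protect the policy, because the errors can accumulate along a path that winds through the policy space.

Some questions remain open. We have not removed the logarithmic gap, and we do not claim that the first two rates in Theorem 1 are best possible. The domains in Theorem 4 depend on $\gamma$ and $\lambda$, and that theorem concerns automaton paths only.

## Conclusions

Undiscounted actual returns make optimal observation-based policies equilibria. With discounting or bootstrapping, every near-optimal equilibrium can disappear, but a near-optimal set that learning cannot leave survives under a moment condition on the episode length. For learning automata with $n\ge2$, the order of moment required is exactly half the dimension of the policy space. With bounded episodes, the same dimension enters the exponent of the horizon, so the amount of discounting or bootstrapping that is safe in the worst case depends strongly on the size of the policy table.

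## References

Akin, E. 1979. *The Geometry of Population Genetics.* Springer.

Bates, S. 1993. Toward a precise smoothness hypothesis in Sard's theorem. *Proc. Amer. Math. Soc.* 117:279–283.

Baxter, J., and Bartlett, P. 2001. Infinite-horizon policy-gradient estimation. *J. Artificial Intelligence Research* 15:319–350.

Butz, A. 1971. Alternative algorithm for Hilbert's space-filling curve. *IEEE Trans. on Computers* C-20:424–426.

D'Acunto, D., and Kurdyka, K. 2006. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. *Bull. London Math. Soc.* 38:951–965.

Eberhard, O.; Vernade, C.; and Muehlebach, M. 2026. Commit to the bit: Reactive reinforcement learning done right. arXiv:2605.28276.

Gözel, I. 2026. Learning suffers more than the policy class under partial observability: A closed-form analysis. arXiv:2608.07228.

Holtz, O.; Nazarov, F.; and Peres, Y. 2011. New coins from old, smoothly. *Constructive Approximation* 33:331–363.

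Micchelli, C. 1973. The saturation class and iterates of the Bernstein polynomials. *J. Approximation Theory* 8:1–18.

Norton, A. 1994. The Zygmund Morse-Sard theorem. *J. Geometric Analysis* 4:403–424.

Nota, C. 2022. On the convergence of discounted policy gradient methods. arXiv:2212.14066.

Nota, C., and Thomas, P. 2020. Is the policy gradient a gradient? In *Proc. AAMAS.*

Pendrith, M., and McGarity, M. 1997. An analysis of non-Markov automata games: Implications for reinforcement learning. In AAAI Technical Report WS-97-10.

Perkins, T. 2002. Reinforcement learning for POMDPs based on action values and stochastic optimization. In *Proc. AAAI.*

Piccione, M., and Rubinstein, A. 1997. On the interpretation of decision problems with imperfect recall. *Games and Economic Behavior* 20:3–24.

Stein, E. 1970. *Singular Integrals and Differentiability Properties of Functions.* Princeton Univ. Press.

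Tadić, V., and Doucet, A. 2017. Asymptotic bias of stochastic gradient search. arXiv:1709.00291.

Tewolde, E.; Oesterheld, C.; Conitzer, V.; and Goldberg, P. 2023. The computational complexity of single-player imperfect-recall games. In *Proc. IJCAI.*

Wheeler, Jr., R., and Narendra, K. 1986. Decentralized learning in finite Markov chains. *IEEE Trans. on Automatic Control* AC-31(6):519–526.

Whitney, H. 1935. A function not constant on a connected set of critical points. *Duke Math. J.* 1:514–517.

Witten, I. 1977. An adaptive optimal controller for discrete-time Markov environments. *Information and Control* 34:286–295.

Yomdin, Y. 1983. The geometry of critical and near-critical values of differentiable mappings. *Math. Annalen* 264:495–515.
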